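\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\biboptions{authoryear}

\def\S{\mathcal{S}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\def\tobs{t^{\rm obs}}
\def\qmax{Q^{\rm max}}
\def\Nb{\bar N}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}
\newproof{proofone}{Proof of Theorem \ref{th: cutoff}}
\newproof{prooftwo}{Proof of Theorem \ref{th: stop}}
\newdefinition{remark}{Remark}

\begin{document}
\journal{}

\begin{frontmatter}
\title{Cutoff and a stopping rule for Rao and Teh's algorithm for Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

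\begin{abstract}
We study when the algorithm of \citet{RT13} reaches the posterior distribution of a hidden Markov jump process on a long time interval $[0,\tau]$. The process is finite and irreducible and the observation times are separated. The likelihood ratios and the local numbers of jumps of the initial trajectory obey mild growth conditions, and this trajectory has at least $\tau^{2/3}$ jumps. For every uniformization rate above the maximal intensity we prove cutoff: the total variation distance falls from nearly one to nearly zero within $O(\log\log\tau)$ steps, at a time of order $\log\tau$. If the rate exceeds a constant which does not depend on $\tau$ or on the data, this time can be read off a single run. One step after the last initial jump has been discarded, the output is an asymptotically exact sample from the posterior.
\end{abstract}
\end{frontmatter}

\section{Introduction}

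Markov jump processes (MJP) describe systems which change their state at random moments, as in chemical kinetics, genetics or queueing. Usually the trajectory is seen only at some moments and with errors, so it has to be sampled from a posterior distribution. A standard tool for this task is the Gibbs sampler of \citet{RT13}, which alternately adds virtual jumps and redraws the states.

\citet{MN15,MN17} proved that this sampler is geometrically ergodic, and \citet{ZR21} obtained a result of the same kind with unknown parameters. These theorems do not tell the user when to stop. The small set condition of \citet{MN15} rests on the event that all current jumps are discarded in a single step, and the resulting bounds deteriorate exponentially with the length $\tau$ of the time interval. In experiments the sampler seems to need only a few iterations.

We show that the relevant event is a weaker one: every jump of the \emph{initial} trajectory has been discarded at \emph{some} step. Let $M$ be the first step at which this is so. Before step $M$ the output is singular with respect to the posterior. Theorem~\ref{th: stop} says that at step $M+1$ it has the posterior distribution, up to an error $1/\log\tau$ in total variation, provided that the uniformization rate exceeds a constant. Thus $M+1$ is asymptotically a strong stationary time in the sense of \citet{AD86}. It is observable, and it is optimal up to one step. Theorem~\ref{th: cutoff} covers every valid uniformization rate and says that convergence is abrupt, that is, the chain has a cutoff. Both theorems concern a fixed finite irreducible process with separated observation times, under growth conditions on the likelihoods and on the initial trajectory which are listed below. Noiseless observations are allowed. As far as we know, neither statement has been proved before.

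The closest work on cutoff concerns other chains. From \citet{LS14} we take the idea of comparing a chain with the product of its local marginals. Their proof for spin systems needs monotonicity or a grand coupling, and \citet{NS19} treat the Swendsen--Wang algorithm at sufficiently high temperature. From \citet{Sal24} we take the plan of bounding entropy by total variation. \citet{PS25} prove cutoff for the proximal sampler with a log-concave target; see also \citet{PS26}. For a particle sampler in discrete time, logarithmic mixing is due to \citet{KLSV}. In our case no monotonicity or curvature bound is available, each step is global, and the law of the chain has a singular part at all times. Our main tool is a version, for one step of Rao and Teh's algorithm, of an inequality of \citet{Sam16} which compares noise with erasure on the discrete cube.

Section~\ref{sec:model} describes the model and Section~\ref{sec:rao} the algorithm. The theorems are stated and proved in Section~\ref{sec:main}.

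\section{Hidden Markov jump processes}\label{sec:model}

Let $\{X(t),0\le t\le\tau\}$ be a homogeneous, right continuous MJP on a finite set $\S$ with $n_0\ge2$ elements. It has initial distribution $\nu$ and generator $Q$. We write $Q(s)=-Q(s,s)$ and $\qmax=\max_sQ(s)$, and $J(X)$ for the set of times of jumps. The evidence $Y$ is fixed and has likelihood $\prod_jL_j(Y_j|X(\tobs_j))$, where no factor vanishes identically. The posterior is denoted by $\Pi$. A trajectory is \emph{admissible} if its initial probability, the intensities of its jumps and its likelihood are positive. The sampler starts from a trajectory $x$. We use three assumptions, with parameters $\Delta>0$ and $B,b\ge1$.

\begin{itemize}
\item[(A1)] $Q$ is irreducible. Any two distinct points among $0$, $\tau$ and the $\tobs_j$ are at least $\Delta$ apart.
\item[(A2)] Any two positive values of $\nu$, or of one function $L_j(Y_j|\cdot)$, differ at most by the factor $e^B$.
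\item[(A3)] $x$ is admissible and has at most $b$ jumps in any interval of length $2\Delta$.
\end{itemize}

By (A1) we can complete the observation times to a partition $0=t_0<\dots<t_n=\tau$ whose \emph{cells} $(t_{j-1},t_j]$ have lengths $\Delta_j\in[\Delta,2\Delta]$. From now on an \emph{interval} is a union of consecutive cells, with both end points. Put $\sigma_j=X(t_j)$. Under $\Pi$,
\begin{equation}\label{eq: sigma}
p(\sigma)\propto\prod_{j=0}^ng_j(\sigma_j)\prod_{j=1}^ne^{\Delta_jQ}(\sigma_{j-1},\sigma_j),
\end{equation}
where the weights $g_j\ge0$ collect $\nu$ and the likelihood. Given $\sigma$, the cells carry independent bridges. We call such a law a \emph{model}. A model can be restricted to an interval by forgetting the weights outside it. Conditioning on some of the $\sigma_j$ splits it into independent models whose end weights are indicators. Both operations preserve the bounds on $\Delta_j$ and on the ratios of positive weights.

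\section{Uniformization and Rao and Teh's algorithm}\label{sec:rao}

For $\alpha>\qmax$ let $P_\alpha=I+Q/\alpha$. Fix $\lambda>\qmax$ and put $P=P_\lambda$. A Markov chain with matrix $P$, called the skeleton, which moves at the points of a Poisson process $T$ of intensity $\lambda$, called the grid, is an MJP with generator $Q$. Algorithm~\ref{alg: RT} is the Gibbs sampler for the posterior of the pair $(T,X)$ \citep{RT13}. Its kernel $A$ is reversible with respect to $\Pi$.

\begin{algorithm}
\caption{Step $m$ of Rao and Teh's algorithm.}\label{alg: RT}
\begin{algorithmic}
\STATE (V) Let $T_m$ be the union of $J(X_{m-1})$ and a Poisson process of intensity $\lambda-Q(X_{m-1}(t))$.
\STATE (S) Draw a skeleton from its posterior given $T_m$, by forward filtering and backward sampling. Let $X_m$ be the resulting trajectory.
\end{algorithmic}
\end{algorithm}

We need grids of all intensities at once. Let $X\sim\Pi$, and let $T^\alpha$ be the union of $J(X)$ and a Poisson process of intensity $\alpha-Q(X(t))$. As $\alpha$ grows, new points arrive independently at unit rate. We call this joint law \emph{stationary}, and write
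\[
\kappa=\min\{2\qmax,(\lambda+\qmax)/2\},\qquad U=T^\kappa,\qquad T=T^\lambda .
\]
The \emph{counts} of a grid are its numbers of points in the cells. Those of $U$ and $T$ are denoted by $K=(K_j)$ and $N=(N_j)$. Letters $c,C$ stand for positive constants which depend only on $Q,\lambda,\Delta$ and may change from line to line. Uniformization and irreducibility give the following facts, for $\alpha\in[\kappa,\lambda]$.

\begin{itemize}
\item[(F1)] Given $\sigma$, the cells are independent. The part of $T^\alpha$ in cell $j$ has density $P_\alpha^k(\sigma_{j-1},\sigma_j)/e^{\Delta_jQ}(\sigma_{j-1},\sigma_j)$ with respect to the Poisson process of intensity $\alpha$, where $k$ is its count. In particular, given $\sigma$ and the counts, the points are independent and uniform in their cells.
\item[(F2)] The law of the skeleton given $T$ depends only on $N$. The law of $\sigma$ given $T$ is \eqref{eq: sigma} with $P^{N_j}$ in place of $e^{\Delta_jQ}$.
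\item[(F3)] $P_\alpha^k(y,z)=0$ if $k$ is less than the length of the shortest path from $y$ to $z$, which is at most $n_0-1$. Otherwise $P_\alpha^k(y,z)\ge c$. Also $e^{\Delta_jQ}(y,z)\ge c$.
\end{itemize}

\section{Main results}\label{sec:main}

For the chain with $X_0=x$ put
\begin{gather*}
d_x(m)=\Vert A^m(x,\cdot)-\Pi\Vert_{\rm tv},\qquad m_x(\eps)=\min\{m:d_x(m)\le\eps\},\\
M=\min\{m:J(X_m)\cap J(x)=\emptyset\}.
\end{gather*}
With probability one, a discarded time of jump never comes back.

\begin{theorem}\label{th: cutoff}
Let $\lambda>\qmax$ and assume (A1)--(A3). There exist $c,C,\tau_0$, depending only on $Q,\lambda,\Delta$, such that for $\tau\ge\tau_0$, $B,b\le\tau$ and $1/\tau\le\eps<1/2$,
\begin{gather}
m_x(\eps)-m_x(1-\eps)\le C\log\frac{Bb\log\tau}{\eps},\label{eq: window}\\
c\log|J(x)|-C\log(b\log\tau)\le m_x(1-\eps)\le m_x(\eps)\le C\log\tau.\label{eq: order}
\end{gather}
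Hence, if $Bb=\tau^{o(1)}$ and $|J(x)|\ge\tau^a$ for some fixed $a>0$, then $m_x(\eps)/m_x(1-\eps)\to1$ as $\tau\to\infty$ for every fixed $\eps$.
\end{theorem}

\begin{theorem}\label{th: stop}
There exists $\lambda_0$, depending only on $Q$ and $\Delta$, with the following property. Let $\lambda\ge\lambda_0$. Assume (A1)--(A3) with $B\le(\log\tau)^{2/3}$, $b\le(\log\tau)^2$ and $|J(x)|\ge\tau^{2/3}$. Then for $\tau\ge\tau_0(Q,\lambda,\Delta)$,
\begin{equation}\label{eq: stop}
\bigl\Vert{\rm Law}(M,X_{M+1})-{\rm Law}(M)\otimes\Pi\bigr\Vert_{\rm tv}\le\frac1{\log\tau},
\end{equation}
and for every $m$,
\begin{equation}\label{eq: profile}
\Pr(M>m)\le d_x(m)\le\Pr(M\ge m)+\frac1{\log\tau}.
\end{equation}
\end{theorem}

\begin{remark}
The posterior gives probability zero to a jump at a prescribed time. So a stopping rule whose output is within $\delta$ of $\Pi$ stops before $M$ with probability at most $\delta$. In this sense $M+1$ is optimal up to one step. We have not computed $\lambda_0$, and we do not claim \eqref{eq: stop} for the customary choice $\lambda=2\qmax$. Theorem~\ref{th: cutoff} does cover that choice.
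\end{remark}

\begin{remark}
For fixed $\nu$, the number $B$ is bounded if the observations are noiseless or come from a fixed channel with finitely many outputs. For additive Gaussian noise and data drawn from the model, $B=O(\sqrt{\log\tau})$ with high probability. By irreducibility there is always an admissible $x$ with bounded $b$ and a jump in every cell. In these cases the window \eqref{eq: window} is $O(\log\log\tau)$. Some spacing condition is necessary. If two noiseless observations at distance $\delta$ force a jump, and it is the only jump between them, then it survives a step with probability at least $e^{-\lambda\delta}$.
\end{remark}

The proofs rest on three propositions. Proposition~\ref{pr: contr} says that relative entropy contracts at a rate independent of $\tau$. Proposition~\ref{pr: smooth} bounds the entropy after stage (S) by entropies of marginals, and these marginals turn out to be almost products of local laws. Proposition~\ref{pr: local} shows that a local law without initial jumps is close to equilibrium in $L^2$.

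\subsection{Contraction of entropy}

We write $H(Z)$ for the relative entropy of the law of $Z$ with respect to its stationary law, and $H(Z|Z')=H(Z,Z')-H(Z')$. All laws considered in this way have finite entropy. In this subsection and the next, $\Ex$, $\Var$, $\Ent$ and norms refer to the stationary law. With $\Psi(u,v)=u\log(u/v)-u+v$ we have $\Ent f=\Ex\Psi(f,\Ex f)=\min_v\Ex\Psi(f,v)$ and
\begin{equation}\label{eq: psi}
(\sqrt u-\sqrt v)^2\le\Psi(u,v)\le C\bigl(1+\log_+(u/v)\bigr)(\sqrt u-\sqrt v)^2 .
\end{equation}
If $\Ex f=1$ then $\Ex(\sqrt f-1)^2\le2\Var\sqrt f$.

Besides the chain rule, convexity and Pinsker's inequality, we use three standard facts about a vector $W$ whose reference law is a product.
\begin{itemize}
\item $\Ent f$ is at most the sum of the expected entropies of $f$ in the single coordinates.
\item Shearer's inequality: if a random set $\mathcal R$, independent of $W$, contains each coordinate with probability at most $\theta$, then the average of $H(W_{\mathcal R})$ is at most $\theta H(W)$.
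\item If $V_i$ and $V_i'$ are outputs of channels acting on $W_i$, and $H(V_i)+aH(V_i')\le a'H(W_i)$ for all input laws, then the same inequality holds for the vectors. Indeed, $H(V_i|V_{<i})\le H(V_i|W_{<i})$, and likewise for $V'$.
\end{itemize}
An entropy inequality applied to densities $1+\epsilon\phi$, $\epsilon\to0$, gives its analogue for variances. Recall also that the squared maximal correlation $\sup_\phi\Var\Ex(\phi(W)|V)/\Var\phi(W)$ is symmetric in $V,W$, and that for independent pairs it equals the maximum over the pairs \citep{Wit75}. For $X$ and $T$ it is the norm of $A$ on the centred functions in $L^2(\Pi)$.

\begin{lemma}\label{lem: rank}
Let $\Gamma\ne0$ be a product of nonnegative matrices, $r\ge1$ of which have all entries in $[c,1]$. Then $\Gamma(y,z)=u(y)v(z)e^{\vartheta(y,z)}$, where $u,v\ge0$ and $|\vartheta|\le Ce^{-cr}$.
\end{lemma}
\begin{proof}
Multiplication by a nonnegative matrix on either side preserves such a representation. So assume that the first and the last factor are among the $r$ positive ones, and cut the product just before each positive factor. In each piece, every column is zero or has ratios of entries at most $1/c$. By the theorem of \citet{Bir57}, such a piece contracts Hilbert's projective metric on positive vectors by a constant factor less than one. Hence the columns of $\Gamma$ are within $Ce^{-cr}$ of each other in this metric. \qed
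\end{proof}

The next lemma is an even/odd factorization of the kind used by \citet{CP21} and \citet{BCPSV22}. We prove it because we need constants which do not depend on the weights. Let $\sigma^0=(\sigma_j:j\equiv0\bmod2R)$ and $\sigma^1=(\sigma_j:j\equiv R\bmod2R)$.

\begin{lemma}\label{lem: fact}
There exists $R$, depending only on $Q$ and $\Delta$, such that for every random element $Z$ which includes $\sigma$,
\[
H(Z)\le4H(Z|\sigma^0)+4H(Z|\sigma^1).
\]
\end{lemma}
\begin{proof}
Put $\xi_i=\sigma_{iR}$, omitting variables with indices out of range. Let $q_i(y)$ be the stationary probability of $\xi_i=y$ given $\xi_{i-1},\xi_{i+1}$. By Lemma~\ref{lem: rank}, for large $R$ a change of the condition changes $q_i(y)$ at most by the factor $3/2$.

Fix an even $i$ and condition on $\xi_0,\xi_2,\dots,\xi_{i-2}$. Let $\mu$ and $\pi$ be the actual and the stationary conditional law of $\xi_i$, and let $\beta$ be the actual conditional mean of $q_i$. Let $v$ be the total variation distance between the actual and the stationary conditional law of $(\xi_{i-1},\xi_{i+1})$. Since $\pi$ is the stationary conditional mean of $q_i$, we have $|\beta/\pi-1|\le v/2$. By Pinsker's inequality,
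\[
\KL(\mu\Vert\pi)-\KL(\mu\Vert\beta)\le\sum_y(\mu-\pi)(y)\Bigl(\frac\beta\pi(y)-1\Bigr)\le\frac{v^2}4+\frac12\KL(\mu\Vert\pi).
\]
Thus $\KL(\mu\Vert\pi)\le2\KL(\mu\Vert\beta)+v^2/2$.

Average over the condition and sum over even $i$. The left side gives $H(\sigma^0)$. By convexity, the terms $\KL(\mu\Vert\beta)$ give at most $H(\sigma^0|\sigma^1)$. The average of $2v^2$ is at most $H(\xi_{i-1},\xi_i,\xi_{i+1}|\xi_0,\xi_1,\dots,\xi_{i-2})$, and these terms sum to at most $2H(\sigma)$. Therefore
\[
H(\sigma)=H(\sigma|\sigma^0)+H(\sigma^0)\le H(\sigma|\sigma^0)+2H(\sigma|\sigma^1)+\tfrac12H(\sigma).
\]
Rearrange and add $H(Z|\sigma)$. \qed
\end{proof}

We now interpolate in $\alpha$, as \citet{CCSW22} do for Gaussian noise. For a function $f\ge0$ of the grid, let $f_\alpha(u)$ be the mean of $f$ at the union of $u$ and a Poisson process of intensity $\lambda-\alpha$. Then $f_\alpha(T^\alpha)=\Ex(f(T)|X,T^\alpha)$. Abbreviate $f_\alpha=f_\alpha(T^\alpha)$ and $f_\alpha^t=f_\alpha(T^\alpha\cup\{t\})$. Kolmogorov's equations give, for smooth $\Phi$ and $f$ bounded away from $0$ and $\infty$,
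\begin{equation}\label{eq: flow}
\frac{\d}{\d\alpha}\Ex\Phi(f_\alpha)=\int_0^\tau\Ex\bigl[\Phi(f_\alpha^t)-\Phi(f_\alpha)-\Phi'(f_\alpha)(f^t_\alpha-f_\alpha)\bigr]\d t .
\end{equation}
For $\Phi(u)=u\log u$ the expression in brackets is $\Psi(f_\alpha^t,f_\alpha)$.

\begin{lemma}\label{lem: down}
Let $(N,\sigma)$ have any law, and let $K$ be drawn from its stationary conditional law given $(N,\sigma)$. Then $H(K|\sigma)\le(1-c)H(N|\sigma)$.
\end{lemma}
\begin{proof}
By tensorization it is enough to consider one cell with fixed end states. For a Poisson variable $V$ with mean $a$, the inequality of \citet{Wu00} states that $\Ent\phi(V)\le a\Ex\Psi(\phi(V+1),\phi(V))$. By (F1) and (F3), the count of $T^\alpha$ lives on a half-line $\{k\ge k_0\}$, where its law is within constant factors of a Poisson law. Extend a function on this half-line by its value at $k_0$ and use the variational formula for $\Ent$. This transfers Wu's inequality to the count of $T^\alpha$, with constant $C$.

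For $f$ depending on the count, \eqref{eq: flow} now gives $\frac{\d}{\d\alpha}\Ent f_\alpha\ge c\Ent f_\alpha$. Hence $\Ent f_\kappa\le e^{-c(\lambda-\kappa)}\Ent f$. General densities are obtained by truncation. \qed
\end{proof}

\begin{lemma}\label{lem: up}
Let $(K,\sigma)$ have any law, and let $N-K$ be the counts of an independent Poisson process of intensity $\lambda-\kappa$. Then $H(K,\sigma)-H(N)\ge cH(\sigma)$.
\end{lemma}
\begin{proof}
First let $n\le2R$. Let $f$ be the density of $(K,\sigma)$, and put $\bar f=\Ex(f|N)$, $u=\Ex(f|\sigma)$ and $\phi=\sqrt f$. The left side is $\Lambda=\Ex\Psi(f,\bar f)$. By \eqref{eq: psi}, $\Ex\Var(\phi|N)\le\Lambda$. By Lemma~\ref{lem: down}, the maximal correlation of $K$ and $N$ given $\sigma$ is at most $1-c$, so
\[
\Ex\Var(\phi|\sigma)\le C\Ex\Var(\phi|N,\sigma)\le C\Lambda .
\]
It follows that $\Ex[\Ex(\phi|N)-\Ex(\phi|\sigma)]^2\le C\Lambda$. On the event $N=(n_0,\dots,n_0)$ the variable $\Ex(\phi|N)$ is constant, and this event has probability at least $c$ given any $\sigma$. Hence $\Var\Ex(\phi|\sigma)\le C\Lambda$, and
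\[
\Ex(\sqrt u-1)^2\le\Ex(\sqrt f-1)^2\le2\Var\phi\le C\Lambda .
\]
By \eqref{eq: psi}, this bounds the part of $H(\sigma)=\Ex\Psi(u,1)$ on which $u\le u_0$, for any constant $u_0$.

For the other part let $G=\{N_j\ge n_0\text{ for all }j\}$. We have $\Pr(G|K,\sigma)\ge c$. By (F2) and (F3), $\Pr(\sigma=s|N)\le Cp(s)$ on $G$. Thus
\[
\Ex(f;G,\sigma=s)\ge cu(s)p(s),\qquad\Ex(\bar f;G,\sigma=s)\le Cp(s).
\]
The function $\Psi$ is convex and homogeneous. Where its first argument exceeds the second, it increases in the first and decreases in the second. So for large $u_0$,
\[
\Lambda\ge\sum_{s:\,u(s)>u_0}p(s)\Psi(cu(s),C)\ge\frac c2\,\Ex(\Psi(u,1);u>u_0).
\]

For general $n$, condition on $\sigma^i$, $i=0,1$. This splits the model into independent models with at most $2R$ cells, and tensorization gives
\[
H(K,\sigma)-H(N)\ge H(K,\sigma|\sigma^i)-H(N|\sigma^i)\ge cH(\sigma|\sigma^i).
\]
Lemma~\ref{lem: fact} completes the proof. \qed
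\end{proof}

\begin{proposition}\label{pr: contr}
For every model and every initial law, $H(X_2)\le(1-c)H(X_0)$.
\end{proposition}
\begin{proof}
Write two steps of the algorithm as the Markov chain
\[
X_0\to U\to T\to U'\to X_1\to U''\to T'\to X_2 .
\]
Here $U,U',U''$ are grids of level $\kappa$, $T,T'$ are grids of level $\lambda$, and every arrow is a stationary conditional law. Denote the counts by $K,K',K'',N,N'$, and the vector $(X_1(t_j))$ by $\sigma$. Entropy decreases along the chain. Put $\Lambda=H(X_0)-H(T')$.

Label the points of each cell in random order. The passage $U\to T$ adds independent uniform points. The passage $T\to U'$ draws $K'$ from a law which depends only on $N$, and keeps a uniformly chosen subset of size $K_j'$ in cell $j$. In either passage, and in their composition, the kept labels and the new counts are independent of the old positions given the old counts. Convexity and Shearer's inequality give
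\begin{equation}\label{eq: pos}
H(U'|K')\le H(T|N)\le H(U|K),\qquad H(T'|N')\le H(U''|K'')\le H(U''|K'',\sigma).
\end{equation}

Since $P=(1-\kappa/\lambda)I+(\kappa/\lambda)P_\kappa$, given $N$ and $\sigma$ a point of $T$ in cell $j$ is absent from $U'$ with probability
\[
(1-\kappa/\lambda)\,P^{N_j-1}(\sigma_{j-1},\sigma_j)/P^{N_j}(\sigma_{j-1},\sigma_j).
\]
This is at least $c$ if $N_j\ge n_0$, which happens with probability at least $c$ given any $K$. So Shearer's inequality also gives $H(U'|K')\le(1-c)H(U|K)$. As $H(K')\le H(K)$, we obtain $\Lambda\ge cH(U|K)\ge cH(T|N)$.

Next, $H(N)=H(N,\sigma)$ by (F2). From \eqref{eq: pos} and Lemmas~\ref{lem: down} and~\ref{lem: up},
\begin{align*}
\Lambda&\ge H(T)-H(U')\ge H(N,\sigma)-H(K',\sigma)\ge cH(N|\sigma),\\
\Lambda&\ge H(U'',\sigma)-H(T')\ge H(K'',\sigma)-H(N')\ge cH(\sigma).
\end{align*}
The three bounds add up to $H(T)\le C\Lambda$. Hence $H(X_0)\le\Lambda+H(T)\le C\Lambda$, while $H(X_2)\le H(X_0)-\Lambda$. \qed
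\end{proof}

\subsection{Smoothing by stage (S)}

Divide every cell into $\Omega$ equal \emph{slots} and fix a number $\Nb\ge1$. A function $f\ge0$ of the grid is \emph{simple} if it depends only on the numbers of points in the slots, and vanishes when some cell has more than $\Nb$ points. Put
\[
D=B+\log(\Omega\Nb).
\]
Consider an interval of $r$ cells. Take a possible joint value of the $\sigma_j$ and of the slot counts of $T^\alpha$ in this interval, with $k$ points in all and at most $\Nb$ in each cell. Its stationary probability is at least
\begin{equation}\label{eq: atom}
\exp\bigl(-CD(r+k)\bigr).
\end{equation}
Indeed, by \eqref{eq: sigma} and (A2) each $\sigma_j$ takes each of its possible values with conditional probability at least $ce^{-2B}$. By (F1) and (F3) each cell then contributes a factor at least $c$, and each point a factor at least $c/(\Omega\Nb)$.

\begin{lemma}\label{lem: lsi}
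For $\alpha\in[\kappa,\lambda]$ let $\mathcal E(\phi)=\int_0^\tau\Ex[\phi(T^\alpha\cup\{t\})-\phi(T^\alpha)]^2\d t$. Every simple $f$ satisfies $\Ent f(T^\alpha)\le CD\,\mathcal E(\sqrt f)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem: fact} and subadditivity of entropy we may assume $n\le2R$. Proposition~\ref{pr: contr}, applied with $\kappa$ in place of $\lambda$, shows that the maximal correlation of $X$ and $T^\kappa$ is at most $1-c$. The same then holds for $X$ and $T^\alpha$. Given $X$, the virtual jumps form a Poisson process of intensity at most $\lambda$. The Poincar\'e inequality for Poisson processes \citep{LP18} bounds a variance by the integral of the expected squared effect of one added point. Therefore
\[
\Var\phi\le C\Ex\Var(\phi|X)\le C\mathcal E(\phi).
\]

For $k\ge n_0$, the density in (F1) is at most $C$ times its value for $k-1$. So if $k_j$ is the count of cell $j$, the Mecke formula \citep{LP18} gives
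\[
\Ex(k_j\phi^2;k_j\ge n_0)\le C\int_{t_{j-1}}^{t_j}\Ex\,\phi(T^\alpha\cup\{t\})^2\,\d t .
\]
Hence $\Ex(|T^\alpha|\phi^2)\le C\mathcal E(\phi)+C\Ex\phi^2$.

Now let $\Ex f=1$ and $\phi=\sqrt f-1$. By \eqref{eq: atom}, $\log f\le CD(1+|T^\alpha|)$. By \eqref{eq: psi} and the two bounds above,
\[
\Ent f\le CD\,\Ex\bigl[(1+|T^\alpha|)\phi^2\bigr]\le CD\bigl(\mathcal E(\phi)+\Var\phi\bigr)\le CD\,\mathcal E(\sqrt f).
\]
\qed
\end{proof}

If the grid has density $f$, then the output of stage (S) has density $\hat f(X)=\Ex(f(T)|X)$. Part (a) below follows the argument of \citet{Gro75}. Part (b) is our analogue of Samorodnitsky's inequality.

\begin{proposition}\label{pr: smooth}
Let $f$ be simple.
\begin{itemize}
\item[(a)] If $1<q\le q'\le2$ and $q'-1\le e^{c/D}(q-1)$, then $\Vert\hat f\Vert_{q'}\le\Vert f\Vert_q$.
\item[(b)] Let $\C_1,\dots,\C_h$ be disjoint unions of cells. Let $\F_r$ be generated by $(T,X)$ on the cells outside $\C_r$, including their end points. Then
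\[
\Ent\hat f\le\frac1h\sum_{r=1}^h\Ent\Ex(f|\F_r)+e^{-ch/D}\Ent f .
\]
\end{itemize}
\end{proposition}
\begin{proof}
Since $\hat f=\Ex(f_\kappa|X)$, it suffices to bound $f_\kappa$. Every $f_\alpha$ is simple, and its zero set is the same for all $\alpha<\lambda$ and is closed under adding points. So for $\Phi(0)=0$ the mean $\Ex\Phi(f_\alpha)$ is a finite sum, and \eqref{eq: flow} remains valid.

(a) For $1\le p\le2$ and $u,v\ge0$,
\[
u^p-v^p-pv^{p-1}(u-v)\ge(p-1)(u^{p/2}-v^{p/2})^2 .
\]
For $v=1$ and $y=u^{p/2}$ this reads $(2-p)y^2+2(p-1)y\ge py^{2/p}$, which is the inequality between weighted means. Let $p=p(\alpha)$ decrease from $q'$ at $\kappa$ to $q$ at $\lambda$, with $\log(p-1)$ linear in $\alpha$. By \eqref{eq: flow},
\[
\Ex f_\alpha^p\cdot\frac{\d}{\d\alpha}\log\Vert f_\alpha\Vert_p\ge\frac1{p^2}\frac{\d p}{\d\alpha}\Ent f_\alpha^p+\frac{p-1}p\,\mathcal E(f_\alpha^{p/2}).
\]
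By Lemma~\ref{lem: lsi} the right side is nonnegative if $c$ is small enough.

(b) Let $\eta(\alpha)=\Ent f_\alpha$, and let $\bar\eta$ be the average in the statement. Define $\F_r^\alpha$ as $\F_r$, with $T^\alpha$ in place of $T$. Then
\[
\eta(\alpha)=\Ent\Ex(f|\F_r^\alpha)+\Ex\Ent(f_\alpha|\F^\alpha_r).
\]
The variables generating $\F_r^\alpha$ are obtained from those generating $\F_r$ by independent thinning of virtual jumps. So the first term is at most $\Ent\Ex(f|\F_r)$. Given $\F_r^\alpha$, the components of $\C_r$ are independent models. By subadditivity, Lemma~\ref{lem: lsi} and \eqref{eq: psi}, the second term is at most $CD\int_{\C_r}\Ex\Psi(f_\alpha^t,f_\alpha)\d t$.

The sets $\C_r$ are disjoint, so summation over $r$ and \eqref{eq: flow} give $h(\eta(\alpha)-\bar\eta)\le CD\,\eta'(\alpha)$. Hence $\eta(\kappa)-\bar\eta\le e^{-ch/D}(\eta(\lambda)-\bar\eta)$. \qed
\end{proof}

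\subsection{Locality and blurring}

From now on $\tau$ is large, $B,b\le\tau$, and
\[
\ell=\lceil\log\tau\rceil,\qquad m_0=\lceil\ell^{3/2}\rceil,\qquad\Nb=b+\ell^2 .
\]
A quantity is \emph{negligible} if it is $O(\tau^{-k})$ for every $k$, uniformly in the data, in $x$ and in $m\le m_0$. Measures are compared in total variation. We write $Z_m=(T_m,X_m)$, and $Z=(T,X)$ for the stationary pair.

\begin{lemma}\label{lem: local}
Let $1\le m\le m_0$.
\begin{itemize}
\item[(a)] Take intervals separated by at least $\ell^4$ cells. The joint law of the restrictions of $Z_m$ to them differs negligibly from the product of its marginals.
\item[(b)] Let $I^+$ consist of an interval $I$ and all cells within $\ell^4$ cells of it. The law of $Z_m|_I$ changes negligibly if the algorithm is run in the model restricted to $I^+$, from $x|_{I^+}$.
\end{itemize}
Both statements hold for $Z$ in a stronger form: the density of one law with respect to the other is uniformly within a negligible distance of $1$.
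\end{lemma}
\begin{proof}
For $Z$, sum \eqref{eq: sigma} over the states in a stretch of at least $\ell^4$ cells. By Lemma~\ref{lem: rank} the resulting matrix has rank one up to a factor negligibly different from $1$. This gives both statements.

For $Z_m$, group the cells into blocks of between $\ell^2$ and $2\ell^2$ cells. Stage (V) acts independently in the cells, and gives each of them at least $n_0$ points with probability at least $c$. So, outside an event of negligible probability, every block has at least $c\ell^2$ such cells. Apply Lemma~\ref{lem: rank} to the product of the matrices $P^{N_j}$ and of the inner weights of block $i$, and let $u_i,v_i$ be the resulting vectors. By (F2), the law of the states at the ends of the blocks then differs negligibly from a product law. In it, the state at the point $t_j$ between blocks $i$ and $i+1$ has law proportional to $v_ig_ju_{i+1}$. Given these states, the skeletons in the blocks are independent.

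Modify the algorithm so that it uses this product law. A block gets a dummy value if the prescription is undefined or involves a dummy value. The modified chain can be coupled with the true one for $m_0$ steps with negligible probability of failure. In one modified step, the output in a block depends only on the input and the random numbers in this block and its two neighbours. So in $m_0$ steps dependence spreads over fewer than $\ell^4/3$ cells. This proves (a). For (b), use the same blocks near $I$ in both models. \qed
\end{proof}

The law of $T_m$ has no density, because of the initial jumps. To \emph{blur} a grid means to redraw its points independently and uniformly in their slots. Points keep their order and their identity, so $M$ is also defined for a chain with blurring. By (F2), it does not matter whether we blur before stage (S) or afterwards, keeping the skeleton. Blurring acts independently in the cells and preserves the law of $Z$. Slots are called \emph{fine} if $\Omega=\lceil e^{\ell^2}\rceil$.

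We realize stage (V) as thinning of a Poisson process of intensity $\lambda$ by means of independent uniform marks. Call the points of these processes \emph{proposals}, and number them step by step, in random order within a step. A proposal \emph{collides} if its slot contains a jump of $x$ or an earlier proposal. Let $G_{m,k}$ be the event that in the first $m$ steps every cell gets at most $\ell^2$ proposals and at most $k$ proposals collide. On $G_{m,k}$ all counts are at most $\Nb$. If no cell gets more than $\ell^2$ proposals, each of them collides with conditional probability at most $\Nb/\Omega$. So, up to a negligible term,
\begin{equation}\label{eq: coll}
\Pr(G_{m,k}^c)\le(n\ell^2\Nb/\Omega)^{k+1}\qquad(m\le m_0).
\end{equation}
The \emph{history} of a run lists, for every step, the order of the proposals and the current jumps, the accepted proposals and the new skeleton.

\begin{lemma}\label{lem: blur}
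Let $1\le m\le m_0$.
\begin{itemize}
\item[(a)] Let the slots be fine, and blur the grid in one of the first $m$ steps. For $m'\le m$, the measure $\Pr(X_m\in\cdot\,,M\le m')$ changes negligibly. So does the distance between the law of $X_m$ and $\Pi$.
\item[(b)] Let the slots be arbitrary, and let $\bar Z_m$ come from the chain in which $J(x)$ and all grids are blurred. If $F$ is determined by the history of the first $m$ steps, $I$ is an interval and $\phi\ge0$, then
\[
\Ex\bigl(\phi(Z_m|_I);F,\,G_{m,k},\,T_m\cap J(x)\cap I=\emptyset\bigr)\le\Nb^k\,\Ex\bigl(\phi(\bar Z_m|_I);F,\,G_{m,k}\bigr).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Condition on the slots of all proposals, on the marks, and on the random numbers of stage (S). This determines $G_{m,k}$. The history then depends only on the order of points within slots.

(a) The complement of $G_{m,0}$ is negligible. On $G_{m,0}$ the history is fixed and common to both chains, and each proposal is uniform and alone in its slot. This gives the first claim. Let $O$ be the set of trajectories with a jump in a slot which contains a jump of $x$. On $G_{m,0}$ we have $X_m\in O$ exactly when $M>m$, so the two laws of $X_m$ differ negligibly outside $O$. By (F1), $\Pi(O)$ is negligible. The second claim follows because $\Vert\mu-\Pi\Vert_{\rm tv}=\sup_F(\Pi(F)-\mu(F))$.

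(b) Fix a history which is possible in the true chain, and for which $T_m\cap I$ consists of proposals. Its contribution to the left side can only grow if we drop the constraints on the order of the proposals, and place its skeleton on the sorted positions. These positions are then independent and uniform in their slots. So the contribution is at most the mean of $\phi(\bar Z_m|_I)$ given this history.

In the blurred chain the history has conditional probability at least $\Nb^{-k}$. Indeed, in every step the old points of a slot are freshly uniform. So a colliding proposal takes any prescribed rank with probability at least $1/\Nb$, and the other proposals have no choice. Sum over the histories. \qed
\end{proof}

\subsection{Survival of the initial jumps}

\begin{lemma}\label{lem: rates}
From any admissible trajectory, a given time of jump survives one step with probability at least $\theta=\theta(Q,\lambda,\Delta)>0$. There exist $c_1,C_1,\lambda_1$, depending only on $Q$ and $\Delta$, such that for $\lambda\ge\lambda_1$ we can take $\theta=c_1/\lambda$, and $\rho=C_1/\lambda<1$ bounds from above both this probability and the norm of $A$ on the centred functions in $L^2(\Pi)$.
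\end{lemma}
\begin{proof}
Condition on the count $k$ of the cell and on its end states $y,z$. The $i$th point of the grid is a true jump with probability
\begin{equation}\label{eq: surv}
\frac1{\lambda P^k(y,z)}\sum_{s\ne s'}P^{i-1}(y,s)Q(s,s')P^{k-i}(s',z).
\end{equation}
If all entries of $P^{k-i}$ are at least $c$, the sum is bounded below, because every state can be left. The same is true if all entries of $P^{i-1}$ are at least $c$, because every state can be entered and the column sums of $P^{k-i}$ are at least the invariant probabilities of $Q$. One of these cases occurs if $k>2n_0$. This gives the first claim.

In the rest of the proof $\lambda$ is large, $\kappa=2\qmax$, and constants do not depend on $\lambda$. The matrix $P^k$ is the mean of $P_\kappa^V$, where $V$ is binomial with parameters $k$ and $\kappa/\lambda$. So its entries are at least $c$ for $k\ge\lambda\Delta/5$. Stage (V) gives $k\ge\lambda\Delta/2$ except with probability $e^{-c\lambda}$, and then \eqref{eq: surv} lies between $c/\lambda$ and $C/\lambda$.

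It remains to show that $\Var\psi\le(C/\lambda)\Var\phi$, where $\phi=\phi(T)$ and $\psi=\Ex(\phi|U)$.

First take one cell with fixed end states, and let $\Ex\phi=0$, $\Ex\phi^2=1$. The variable $N-K$ is Poisson with mean $v=(\lambda-\kappa)\Delta_1$. Put $G=\{N\ge v/2\}$ and $\bar\phi=\Ex(\phi|N)$, and split $\phi$ into three parts.
\begin{itemize}
\item The part $\phi1_{G^c}$ contributes at most $e^{-c\lambda}$, by the Cauchy--Schwarz inequality, since $\Pr(G^c|U)\le e^{-c\lambda}$.
\item Conditioning a symmetric function of $N$ independent, identically distributed points on $K$ of them leaves at most the fraction $K/N$ of its variance, by the Hoeffding decomposition. On $G$ we have $\Ex(K/N\,|N)\le\kappa/(\lambda P^N(y,z))\le C/\lambda$. So $(\phi-\bar\phi)1_G$ contributes at most $C/\lambda$.
\item Let $q_k$ be the Poisson law with mean $v$, shifted by $k$. On $G$ the law of $N$ is at least $\Pr(K=n_0)q_{n_0}\ge cq_0$. Comparing the means of $\bar\phi1_G$ under $q_K$ and $q_0$, we see that this part contributes at most $C\Ex\chi^2(q_K\Vert q_0)$. Now
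\[
\chi^2(q_k\Vert q_0)=\sum_{i=1}^k\binom ki^2\frac{i!}{v^i}\le\Bigl(1+\frac kv\Bigr)^k-1\le\frac{k^2}v\Bigl(1+\frac kv\Bigr)^k,
\]
and $\Pr(K=k)\le C^{k+1}/k!$. So the contribution is at most $C/\lambda$.
\end{itemize}

By tensorization, $\Ex\Var(\psi|\sigma)\le(C/\lambda)\Var\phi$ in any model. If $n\le2R$, the event $K=(n_0,\dots,n_0)$ has probability at least $c$ given $\sigma$, and the mean of $\psi$ given this event and $\sigma$ does not depend on $\sigma$. Hence $\Var\Ex(\psi|\sigma)\le C\Ex\Var(\psi|\sigma)$, and the claim holds for $n\le2R$. A second tensorization gives $\Ex\Var(\psi|\sigma^i)\le(C/\lambda)\Var\phi$ for all $n$. We conclude by the variance form of Lemma~\ref{lem: fact}. \qed
\end{proof}

We can choose $c|J(x)|/(b\ell^4)$ jumps of $x$ in cells separated by $\ell^4$ cells. Lemmas~\ref{lem: local} and~\ref{lem: rates} then give, up to a negligible term,
\begin{equation}\label{eq: early}
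\Pr(M\le m)\le\exp\bigl(-c\,\theta^m|J(x)|/(b\ell^4)\bigr)\qquad(m\le m_0).
\end{equation}
An initial jump survives $m$ steps with probability roughly $\lambda^{-m}$. The next proposition shows that the rest of a local law has a density with variance roughly $\lambda^{-2m}$. This is why the initial jumps are the last thing the chain forgets.

\begin{proposition}\label{pr: local}
Let $\lambda\ge\lambda_1$, $B\le\ell^{2/3}$, $b\le\ell^2$ and $\ell^{3/4}\le m\le m_0$. Let $I$ be an interval of at most $\ell^{10}$ cells. Then
\[
\Pr\bigl(Z_m|_I\in\cdot\,,\ T_m\cap J(x)\cap I=\emptyset\bigr)
\]
differs negligibly from a measure whose density $\phi_I\ge0$ with respect to the law of $Z|_I$ satisfies $\Var\phi_I\le\tau^{o(1)}\rho^{2m}$. The term $o(1)$ is uniform in the data, $x$, $I$ and $m$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem: local}(b) we may work in the model restricted to $I^+$. Thus $n\le2\ell^{10}$, and $M$ now refers to this model. Take
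\[
\Omega=\lceil\exp(\ell^{2/3})\rceil,\qquad k=\lceil\ell^{1/2}\rceil,\qquad w=\lfloor\ell^{3/4}\rfloor .
\]
Then $D\le C\ell^{2/3}$, the bound \eqref{eq: coll} is negligible, and both $\Nb^k$ and $\rho^{-w}$ are $\tau^{o(1)}$.

Let $F_j=\{M=j\}$ for $j<m-w$, and $F_j=\{M\ge j\}$ for $j=m-w$. These events form a partition, and $F_j$ is determined by the history of the first $j$ steps. By Lemma~\ref{lem: rates}, the probability $p_j$ of $F_j$ in the blurred chain is at most $nb\rho^{j-1}$.

Follow the blurred chain on $F_j$, killing it when a count exceeds $\Nb$. Its grid at step $j+1$ has a simple density $f$ with $\Vert f\Vert_1\le p_j$. By \eqref{eq: atom}, $\Vert f\Vert_\infty\le p_j\exp(\ell^{13})$. So $\Vert f\Vert_q\le ep_j$ for $q=1+\ell^{-13}$.

Stage (V), blurring and killing do not increase any $L^q$ norm, and together they produce a simple density. By Proposition~\ref{pr: smooth}(a), each step therefore multiplies $q-1$ by $e^{c/D}$ at no cost, until $q=2$. This takes at most $CD\log\ell<w$ steps. Hence the law of $\bar Z_{j+w}$ on $F_j\cap G_{j+w,k}$ has a density with $L^2$ norm at most $ep_j$.

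For $j<m-w$, apply Lemma~\ref{lem: blur}(b) to the whole interval $I^+$. The law of $Z_{j+w}$ on $F_j\cap G_{j+w,k}$ has a density with $L^2$ norm at most $\tau^{o(1)}\rho^j$. Run the true chain from there to step $m$. By Lemma~\ref{lem: rates}, the standard deviation of the density is then at most $\tau^{o(1)}\rho^j\rho^{m-j-w-1}=\tau^{o(1)}\rho^m$. Restriction to $I$ does not increase it.

For $j=m-w$, apply Lemma~\ref{lem: blur}(b) to $I$. The law of $Z_m|_I$ on the intersection of $F_j$, $G_{m,k}$ and $\{T_m\cap J(x)\cap I=\emptyset\}$ has a density with $L^2$ norm at most $\tau^{o(1)}\rho^m$.

Let $\phi_I$ be the sum of these at most $m_0$ densities. The omitted mass is negligible. \qed
\end{proof}

\subsection{Proofs of the theorems}

In both proofs the slots are fine, so $D\le C(B+\ell^2)$. By \eqref{eq: atom}, every simple probability density satisfies $\log f\le\tau^4$, and hence $\Ent f\le\tau^4$.

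For a given $h$, split the cells into consecutive groups of $\ell^4$ cells, the last one possibly shorter. Let $\C_r$ be the union of the groups with index congruent to $r$ modulo $h$. The cells outside $\C_r$ form intervals $I_1,I_2,\dots$ of at most $h\ell^4$ cells, separated by $\ell^4$ cells. We write $\pi$ for the law of $Z$ on their union and $\pi_i$ for its law on $I_i$.

\begin{proofone}
Blur $T_1$ and condition on all counts being at most $\Nb$. The conditioning changes the law negligibly, and the resulting density is simple. By Proposition~\ref{pr: contr} and Pinsker's inequality, the distance to $\Pi$ is below $1/(2\tau)$ after $C\ell$ steps. Lemma~\ref{lem: blur}(a) gives the upper bound in \eqref{eq: order}.

We have $d_x(m)\ge\Pr(M>m)$. By \eqref{eq: early} this exceeds $1-\eps$ as long as $\theta^m|J(x)|\ge b\ell^6$, which gives the lower bound.

To prove \eqref{eq: window}, let $m=m_x(1-\eps)+1$. Blur $T_m$, condition on all counts being at most $\Nb$, and let $f$ be the resulting density. Take $h=\lceil D\ell^2\rceil$ and fix $r$. Let $\mu$ be the measure with density $\Ex(f|\F_r)$ with respect to $\pi$, and let $\mu_i=f_i\pi_i$ be its marginals.

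Up to a negligible term, $\Vert\mu-\pi\Vert_{\rm tv}\le d_x(m-1)\le1-\eps$. By Lemma~\ref{lem: local}(a), $\mu$ and $\pi$ differ negligibly from $\bigotimes\mu_i$ and $\bigotimes\pi_i$. Therefore
\[
\prod_i\Ex\sqrt{f_i}\ge1-\Bigl\Vert\bigotimes\mu_i-\bigotimes\pi_i\Bigr\Vert_{\rm tv}\ge\frac\eps2,
\qquad\text{so}\qquad\sum_i\Ex(\sqrt{f_i}-1)^2\le2\log\frac2\eps .
\]
By the Markov property, $f_i$ depends only on the slot counts in $I_i$ and on the states at its ends. It vanishes if a count exceeds $\Nb$. So $\log f_i\le CDh\ell^4\Nb$ by \eqref{eq: atom}, and \eqref{eq: psi} gives $\sum_i\Ent f_i\le(Bb\ell)^C$.

Put $\psi=\log_+\Ex(f|\F_r)$. Then $0\le\psi\le\tau^4$ and $\int e^\psi\d\pi\le2$. Since $\bigotimes\pi_i\le2\pi$, the variational formula for relative entropy gives
\[
\Ent\Ex(f|\F_r)\le\int\psi\,\d\mu\le1+\int\psi\,\d\bigotimes\mu_i\le1+\sum_i\Ent f_i+\log4 .
\]
This holds for every $r$, so $\Ent\hat f\le(Bb\ell)^C$ by Proposition~\ref{pr: smooth}(b). By Proposition~\ref{pr: contr}, another $C\log(Bb\ell/\eps)$ steps bring the distance to $\Pi$ below $\eps/2$. The total number of steps is less than $m_0$, so Lemma~\ref{lem: blur}(a) transfers the bound to the true chain. \qed
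\end{proofone}

\begin{prooftwo}
Choose $\lambda_0\ge\max\{\lambda_1,2\}$ so that $\theta\ge\lambda^{-1.05}$ and $\rho\le\lambda^{-0.95}$ for $\lambda\ge\lambda_0$. Let $m_1=\lfloor0.6\log\tau/\log\lambda\rfloor$. Then $\theta^{m_1}|J(x)|\ge\tau^{0.03}$, so $\Pr(M\le m_1)$ is negligible by \eqref{eq: early}. So is $\Pr(M\ge m_0)\le|J(x)|\rho^{m_0-1}$. We will show that
\begin{equation}\label{eq: claim}
\bigl\Vert\Pr(X_{m+1}\in\cdot\,,M\le m)-\Pr(M\le m)\Pi\bigr\Vert_{\rm tv}\le C\ell^{-3}\qquad(m_1\le m<m_0).
\end{equation}

Let $p=\Pr(M\le m)$. We may assume $p\ge\ell^{-3}$. Note that $M\le m$ means $T_{m+1}\cap J(x)=\emptyset$. Condition on this event and on all counts being at most $\Nb$, blur $T_{m+1}$, and let $f$ be the resulting density. Take $h=\ell^6$ and put
\[
p_r=\Pr\bigl(T_{m+1}\cap J(x)\subseteq\C_r\bigr).
\]
The sets $\C_r$ are disjoint, so $p_r\ge p$ and $\sum_r(p_r-p)\le1$.

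Fix $r$ and consider the law of $Z_{m+1}$ on $\bigcup I_i$, restricted to the event which defines $p_r$. By Lemma~\ref{lem: local}(a) and Proposition~\ref{pr: local}, it differs negligibly from $\phi\pi$, where $\phi=\prod_i\phi_{I_i}$. Since $\rho^{2(m+1)}\le\tau^{-1.14}$, we have $\Var\phi_{I_i}\le\tau^{-1.1}$. Up to negligible terms, the means $a_i=\Ex\phi_{I_i}$ are at most $1$ and have product $p_r$, so $a_i\ge p/2$. Using the stronger form of Lemma~\ref{lem: local}(a), we get
\[
\Ex\phi^2\le(1+\tau^{-1})\prod_i(a_i^2+\tau^{-1.1})\le p_r^2+\tau^{-0.05}.
\]
Blurring does not increase the $L^2$ norm, so we may replace $\phi$ by its blurred version.

Let $F=\Ex(f|\F_r)$ and $F_0=\min\{F,\phi/p\}$. The event $M\le m$ is contained in the event which defines $p_r$, so $\Ex(F-F_0)$ is negligible. Since $\log F\le\tau^4$ and $\Psi(u,1)\le(u-1)^2$, up to negligible terms
\[
\Ent F=\Ex\Psi(F,1)\le\Ex(F_0-1)^2\le\frac{\Ex\phi^2}{p^2}-1\le\frac{2(p_r-p)+\tau^{-0.05}}{p^2}.
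\]
Average over $r$. As $h/D\ge c\ell^4$, Proposition~\ref{pr: smooth}(b) gives $\Ent\hat f\le C/(p^2\ell^6)$. Pinsker's inequality and Lemma~\ref{lem: blur}(a) now yield \eqref{eq: claim}.

The measure $\Pr(X_{m+1}\in\cdot\,,M=m)$ is the difference of $\Pr(X_{m+1}\in\cdot\,,M\le m)$ and the image under $A$ of $\Pr(X_m\in\cdot\,,M\le m-1)$. By \eqref{eq: claim} it is within $C\ell^{-3}$ of $\Pr(M=m)\Pi$ for $m_1<m<m_0$. Summation over $m$ gives the bound $C\ell^{-3/2}$, and hence \eqref{eq: stop}.

The lower bound in \eqref{eq: profile} has been noted above. The upper bound follows from \eqref{eq: stop}, the Markov property at the stopping time $M+1$, and the invariance of $\Pi$. \qed
\end{prooftwo}

\end{document}
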